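# The Bayes-Optimal Limit of High-Dimensional Complete Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study independent component analysis (ICA) when all $n$ sources are non-Gaussian and the number of samples is proportional to $n$. We give an iterative algorithm that reuses the data, and prove that its errors are described exactly, as $n\to\infty$, by a recursion in two scalars. When this recursion has a unique fixed point over a specified range of signal-to-noise ratios, the algorithm attains the minimum mean-squared error among all estimators, and the mutual information is given by a scalar formula. We verify uniqueness for every symmetric source law with exponential tails, every noise level and every sample ratio, provided that the warm start is good enough. We also verify it at low signal-to-noise ratio without a warm start. In these regimes the result solves exactly a matrix factorization problem of extensive rank whose prior is not rotationally invariant. The threshold for fully blind separation is not determined here.

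## 1 Introduction

Wang and Lu [1] described the high-dimensional dynamics of an online algorithm that extracts one independent component from a Gaussian background. They found that the dynamics decouple into scalar problems, and asked whether such decoupling could lead to algorithms that are optimal both statistically and computationally. Other exact analyses also keep the number of non-Gaussian sources fixed [2, 3, 4]. For *complete* ICA, where the whole $n\times n$ mixing matrix is wanted, Auddy and Yuan [5] obtained optimal rates, but not the limiting error.

With $O(n)$ samples, complete ICA is a matrix factorization problem of extensive rank. Formulas and message-passing algorithms for such problems were proposed in [6, 7], but were later found not to be exact [8]. The rigorous results known to us require rotationally invariant priors or sublinear rank (see, *e.g.*, [9]). For factors with independent non-Gaussian entries, the optimal error has been the subject of conjectures [10, 11].

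We answer the design question of [1] for complete ICA, in a batch setting with side information. Our first result is an exact state evolution, valid for all parameters, for an algorithm that alternates an entrywise nonlinearity with singular value shrinkage. Our main result is that, under a uniqueness condition on this recursion, no estimator has a smaller asymptotic error, whatever its running time. To our knowledge, this is the first proof of a Bayes-optimal error formula for an extensive-rank factorization with independent non-Gaussian entries and a proportional number of samples.

Several ingredients come from earlier work. The alternation of two divergence-free steps, and the form of the scalar potential, follow expectation consistency and orthogonal or vector message passing [12, 13, 14]. The proofs in [13, 14] use a Haar rotation of the entire unknown, which is not available here. The Gaussian behavior of entrywise functions of matrix products was found in [15, 16]. Our bookkeeping uses graph matrices and their norm bounds [17], much as [18] does for vector iterations. Proving optimality by integrating the error of an algorithm is the area argument used, for example, in [19]. The new step is a calculus in which entrywise and spectral operations can be alternated any fixed number of times on the same data.

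Section 2 gives the model and the algorithm, and Section 3 states the results. Section 4 interprets them. All proofs are in the appendix.

**Notations and Conventions:** We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The symbols $Z,Z',Z_0$ denote independent standard Gaussian scalars or matrices. The minimum mean-squared error of $T$ is $\mathrm{MMSE}(T)=\mathbb E|T-\mathbb E[T\mid\text{data}]|^2$. Constants $c,C>0$ do not depend on $n$.

## 2 Data model and ICA algorithm

We observe $N$ samples, the columns of
$$Y=\sqrt\rho\,AS+Z. \tag{1}$$
The mixing matrix $A$ is Haar distributed on $O(n)$. The source matrix $S\in\mathbb R^{n\times N}$ has i.i.d. entries with law $P$, and $N/n\to t\in(0,\infty)$. We assume that $P$ is known and symmetric, with unit variance and a finite exponential moment. Since $A^TZ$ is again Gaussian, (1) is also, up to scale, the noiseless sphered model with sources $\sqrt\rho\,S+Z$.

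We allow two kinds of side information:
$$B=\sqrt b\,S+Z',\qquad Y_0=\sqrt a\,AS_0+Z_0. \tag{2}$$
The matrix $B$ contains noisy reference signals. The pair $(S_0,Y_0)$ is a training set, in which $S_0$ is a known $n\times N_0$ standard Gaussian matrix and $N_0/n\to t_0\in(0,\infty)$. The training set supplies a warm start, like the informative initial point in [1]. Setting $b=0$ or $a=0$ removes the corresponding information.

For a scalar $S\sim P$ observed through $\sqrt x\,S+Z$, let $m(x)$ be the MMSE and $i(x)$ the mutual information.

**A Gaussian reference problem.** Take $P=\mathcal N(0,1)$ and $b=\gamma$, and write $R$ in place of $B$. Put $O=A^T$ and $D=1+\rho+\gamma$. The posterior of $O$ has density proportional to $e^{n\langle O,M\rangle}$ with respect to Haar measure, where
$$M=\frac1n\Big(\frac{\sqrt{\rho\gamma}}{D}\,RY^T+\sqrt a\,S_0Y_0^T\Big). \tag{3}$$
Given $O$ and the data, the entries of $S$ are independent Gaussians of variance $1/D$. If $\bar O$ is the posterior mean of $O$, then
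$$\mathbb E[S\mid\text{data}]=\frac{\sqrt\rho\,\bar OY+\sqrt\gamma\,R}{D},\qquad \mathbb E[AS\mid\text{data}]=\frac{\sqrt\rho\,Y+\sqrt\gamma\,\bar O^TR}{D}. \tag{4}$$

**Lemma 1.** *In the reference problem, for each $\varepsilon>0$ there is a polynomial $p$ such that*
$$\limsup_{n\to\infty}\tfrac1n\mathbb E|\bar O-p(MM^T)M|^2\le\varepsilon .$$
*The MMSEs of $AS$, $S$ and $AS_0$ divided by $nN$, and that of $A$ divided by $n$, converge to continuous functions $e_{AS},e_S,e_{AS_0},e_A$ of $(\rho,\gamma,a)$. Moreover, $\frac1{nN}I(A,S;Y,R,Y_0\mid S_0)$ converges to a $C^1$ function $\mathcal G(\rho,\gamma,a)$ with gradient $\frac12(e_{AS},e_S,e_{AS_0})$.*

Each of these errors is therefore the infimum of a quadratic function of the coefficients of $p$, and Wick's formula gives that quadratic function. The normalizing constant of the posterior is the orthogonal version of the Brézin–Gross integral [20], whose closed form we do not need.

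**The algorithm.** We return to a general $P$. Starting from $U_0=0$, iterate
$$
\begin{aligned}
R_j&=g_j(U_j,B),\\
X_j&=p_j(M_jM_j^T)\,M_j,\\
U_{j+1}&=\alpha_jX_jY-\beta_jR_j .
\end{aligned}\tag{5}
$$
Here $g_j$ is an odd polynomial applied entrywise, $p_j$ is a polynomial, and $\alpha_j,\beta_j$ are constants. The matrix $M_j$ is (3) with $R=R_j$ and a suitable value of $\gamma$. Thus $R_j$ serves as a matrix of noisy labels for the sources, and $X_j$ estimates the demixing matrix. Each iteration takes $O(n^3)$ arithmetic operations. The polynomials and constants are specified in Appendix C.

## 3 Main results

Define
$$\Gamma(\lambda)=\frac1{m(b+\lambda)}-1-\lambda,\qquad \Lambda(\gamma)=\frac1{e_S(\rho,\gamma,a)}-1-\gamma,$$
and consider the recursion
$$\lambda_0=0,\qquad\gamma_j=\Gamma(\lambda_j),\qquad\lambda_{j+1}=\Lambda(\gamma_j). \tag{6}$$
Both maps are continuous and nondecreasing, with $\Gamma\ge b$ and $0\le\Lambda\le\rho$ (Appendix B). Hence $(\gamma_j,\lambda_j)$ increases to the smallest fixed point $(\gamma_*,\lambda_*)$. The fixed points are the solutions of
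$$m(b+\lambda)=\frac1{1+\gamma+\lambda}=e_S(\rho,\gamma,a). \tag{7}$$

**Theorem 1 (state evolution).** *Fix the model parameters, $j\ge0$ and $\varepsilon>0$. The polynomials and constants in (5) can be chosen independently of $n$ so that the following hold.*

1. *If $\lambda_{j+1}>0$, each entry of $(S,B,U_{j+1})$ converges in law and in moments to $(S,\sqrt b\,S+Z',\sqrt\lambda\,S+Z)$, for some $\lambda$ within $\varepsilon$ of $\lambda_{j+1}$.*
2. *An entrywise polynomial of $(U_{j+1},B)$ estimates $S$ with limiting normalized error within $\varepsilon$ of $m(b+\lambda_{j+1})$.*
3. *The estimates $X_j^T$ of $A$, $X_j^TS_0$ of $AS_0$, and (4) of $AS$ with $(X_j,R_j)$ in place of $(\bar O,R)$, have limiting normalized errors within $\varepsilon$ of $e_A$, $e_{AS_0}$ and $e_{AS}$ at $(\rho,\gamma_j,a)$.*

Optimality requires a condition that excludes a first-order transition.

**Condition (U).** For some $\varepsilon>0$, the system (7) has a unique solution at every parameter value $(\rho',b',a')\in[0,\rho]\times[b,\infty)\times[a,a+\varepsilon]$.

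**Theorem 2 (Bayes optimality).** *Under (U),*
$$\lim_{n\to\infty}\frac{I(A,S;Y,B,Y_0\mid S_0)}{nN}=\mathcal G(\rho,\gamma_*,a)+i(b+\lambda_*)-\frac12\log(1+\gamma_*+\lambda_*), \tag{8}$$
$$\lim_{n\to\infty}\frac{\mathrm{MMSE}(S)}{nN}=\frac1{1+\gamma_*+\lambda_*}.$$
*If $t_0>1$, then also $\mathrm{MMSE}(A)/n\to e_A(\rho,\gamma_*,a)$. Algorithm (5) comes within any fixed distance of these errors in a number of iterations that does not depend on $n$.*

Theorem 2 holds unconditionally in two regimes.

**Proposition 3.** *Condition (U) holds for every $b\ge0$ in each of the following cases:*

*(i) $t_0\ge2$ and $at_0\ge K$, where $K$ depends only on $(P,\rho,t)$;*

*(ii) $a=0$ and $\rho\le\rho_0$, where $\rho_0>0$ depends only on $(P,t)$.*

**Example 1.** Let $b=0$ and $a=\rho>0$. The sources are then known for $N_0$ samples and unknown for $N$ further samples, and there is no other side information. For any $P$, $\rho$ and $t$, case (i) applies once $t_0$ exceeds a constant. Theorem 2 then gives the exact optimal errors for both the sources and the mixing matrix.

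**Example 2.** Let $a=0$ and $\rho\le\rho_0$. At $b=0$ the solution of (7) is $\gamma_*=\lambda_*=0$, and (8) equals $\frac12\log(1+\rho)$, its value for Gaussian sources. As $b\downarrow0$, the limiting error for $S$ tends to $1$. Separation is thus impossible in this regime even when a vanishingly weak reference signal removes the sign and permutation ambiguities.

## 4 Insights given by the analysis

**Decoupling.** Equation (7) splits complete ICA into a scalar denoising problem and a supervised problem of fitting a rotation. The source law affects the second problem only through $\gamma$. For Gaussian sources $\Gamma\equiv b$. The difference $\gamma_*-b$ therefore measures non-Gaussianity as an equivalent amount of supervision.

The mechanism is a symmetry between the two steps of (5). Once its linear part is removed, a matrix polynomial behaves like fresh Gaussian noise *entry by entry*. Once its linear response to that noise is removed, an entrywise function behaves like a Gaussian matrix *in every matrix polynomial*. Each step produces the kind of noise that the other needs.

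**Relation to FastICA.** On whitened data, symmetric FastICA [21] forms $R=g(U)-\overline{g'}\,U$, where $\overline{g'}$ is the average derivative, and takes the polar factor of $RY^T$. Algorithm (5) makes three changes. Its nonlinearity is built from the posterior mean, it shrinks the singular values where FastICA sets them to one, and it subtracts $\beta_jR_j$. The last term removes the direct effect of each label on its own update.

**A consistency check.** The following calculation is formal and is not used in the proofs. Take $a=b=0$ and let $t\to\infty$ along an informative solution of (7). Then $\lambda\to\rho$, and Laplace's method gives $e_A\approx1/(2t(J-1))$. Here $J=(1+\rho)(1-\rho\,m(\rho))$ is the Fisher information of the standardized noisy source. This is the classical Cramér–Rao value for orthogonal ICA.

**What remains open.** When (U) fails, Theorem 1 still describes the algorithm, but we do not identify the Bayes error. In the fully blind case, $\lambda=0$ is always a fixed point, as is the uninformative state in [1]. We do not locate the threshold at which an inefficient estimator can escape it.

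## Appendix: Proofs

### A. Entrywise and spectral operations

There are three classes of indices: rows, sample columns and training columns. To each row $i$ and column $k$ attach an i.i.d. vector $\omega_{ik}=\omega_{ki}$ listing the entries of $S,Z,Z',S_0,Z_0$, with unused coordinates ignored. Its law is symmetric and has all moments. Each matrix below is indexed by a pair of classes.

Put $\|X\|_{(p)}=(n^{-1}\mathbb E\operatorname{tr}(XX^T/n)^p)^{1/2p}$. Write $X\approx X'$ if $\|X-X'\|_{(p)}\to0$ for every $p$. By Hölder's inequality, among matrices for which all these norms are bounded, the relation $\approx$ is preserved by the product $XX'/\sqrt n$.

Call $X$ *admissible* if:

- its entries are polynomials of bounded degree in the $\omega$'s, and $X_{xx}=0$ when the two classes coincide;
- it is equivariant under permutations within classes;
- every sign change $\omega_{ik}\mapsto\epsilon_i\epsilon_k\omega_{ik}$ sends $X_{xy}$ to $\epsilon_x\epsilon_yX_{xy}$;
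- $\|X\|:=(\mathbb EX_{xy}^2)^{1/2}$, for $x\neq y$, is bounded in $n$.

A *shape* $\alpha$ is a finite simple graph with two ordered terminals. Its other $v$ vertices are called interior, and none of them is isolated. Each vertex has a class. Each edge joins a row to a column and is labeled by a mean-zero polynomial $f_e$. Define
$$F_\alpha(x,y)=n^{-v/2}\sum_{\pi}\prod_{e}f_e(\omega_{\pi(e)}),$$
where $\pi$ ranges over injective, class-preserving maps that send the terminals to $x,y$.

**Lemma 2.** *The entries of each $F_\alpha$ have bounded moments, and the same holds if the two terminals are merged. If $X$ is admissible, then for every $p$,*
$$(\mathbb EX_{xy}^{2p})^{1/2p}+\|X\|_{(p)}\le C\|X\|.$$

*Proof.* Expand a product of $2p$ copies of $F_\alpha(x,y)$. A term has nonzero expectation only if every edge is repeated. Every interior index must then occur in at least two copies. This leaves $O(n^{pv})$ terms and proves the first claim.

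Choose an orthonormal basis of polynomials in $\omega$ that contains $1$ and whose members are even or odd. Expand $X_{xy}$ in the product basis. Permutation equivariance and orthogonality show that $X$ is a combination of boundedly many $F_\alpha$, with coefficients $O(\|X\|)$. By sign equivariance, the odd-labeled edges of each $\alpha$ have odd degree at the terminals and even degree elsewhere. So $\alpha$ contains a path between its terminals, say with $L$ edges. It remains to bound $\|F_\alpha\|_{(p)}$.

As in [17], color each index independently and uniformly by a vertex of $\alpha$, and keep only the maps that respect the colors. The average of the resulting matrix is a constant multiple of $F_\alpha$, so by convexity we may fix the coloring. In the trace of $2p$ copies, an edge can now be repeated only by the same edge of $\alpha$ in another copy.

The copies of the path form a closed walk of length $2pL$ with every edge repeated, so they visit at most $pL+1$ indices. Each of the other $v+1-L$ vertices takes at most $p$ values. There are thus $O(n^{p(v+1)+1})$ nonzero terms, which matches the normalization. ∎

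In particular, for admissible matrices, $X\approx X'$ is equivalent to $\|X-X'\|\to0$, and odd entrywise polynomials preserve this relation. Write $\operatorname{cov}(X,X')=\lim\mathbb EX_{xy}X'_{xy}$, taken to be zero if the classes differ.

A *block* is a sign-equivariant shape, with one row terminal and one column terminal, that is connected and remains connected when any one vertex is deleted. A single edge with an odd label is a block. Let $\mathcal B$ be the span of the matrices of blocks, with coefficients independent of $n$.

For $X^1,\dots,X^r\in\mathcal B$ with compatible classes, define the *chain* $[X^1,\dots,X^r]$ multilinearly by gluing shapes end to end. The glued terminals become interior vertices. The empty chain is $\sqrt n\,I$.

**Lemma 3.** *Let $r\ge1$, and suppose that the class summed over in the product below has size $(\vartheta+o(1))n$. Then*
$$n^{-1/2}X^0[X^1,\dots,X^r]\approx[X^0,\dots,X^r]+\vartheta\operatorname{cov}\big((X^0)^T,X^1\big)\,[X^2,\dots,X^r].$$

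*Proof.* By linearity, consider $n^{-1/2}\sum_kF_\alpha(x,k)F_\beta(k,y)$, where $\alpha$ is a block and $\beta$ is a chain of blocks $\beta_1,\dots,\beta_r$. First let $x\ne y$.

Group the terms according to which vertices of $\alpha$ and $\beta$ coincide. Suppose there are $q$ coincidences besides the junction $k$. On each doubled edge, split the product of labels into its mean and its centered part, and expand. Delete the edges on which the mean was chosen. Let $T$ be the set of vertices other than $x,y$ that become isolated. They are all shared by $\alpha$ and $\beta$. Let $\partial$ be the set of remaining shared vertices, so that $|\partial|=q+1-|T|$.

Summing over the indices in $T$ leaves the matrix of a shape, with a coefficient of order
$$n^{(|T|-q)/2}=n^{(1-|\partial|)/2}.$$
Terms with $|\partial|\ge2$ therefore vanish in $L^2$. If $T$ is empty and $|\partial|=1$, then $q=0$, and we obtain the longer chain.

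Suppose that $T$ is nonempty and $|\partial|\le1$. Every edge at $T$ is doubled, so all neighbors of $T$ lie in $T\cup\partial$. Since $\alpha$ is connected and $x\notin T$, we have $\partial=\{z\}$ for some $z$. Since $\alpha-z$ is connected, $T=\alpha-z$ and $z=x$.

The edges of $\beta$ at $T$ thus form a copy of the block $\alpha$ containing $k$, and this copy must lie in $\beta_1$. Since $\beta_1-z$ is connected, the copy is all of $\beta_1$. The far terminal of $\beta_1$ is not in $T$, so it equals $z$. For $r=1$ this contradicts $x\ne y$. For $r\ge2$, summing over the isomorphisms between $\alpha$ and $\beta_1$ gives the covariance term. The off-diagonal remainder is admissible and tends to zero in $L^2$, so Lemma 2 applies to it.

For $x=y$, use the same count with the common terminal excluded from $q$ and $\partial$. Terms with $|\partial|\ge1$ have bounded moments, and a diagonal matrix with such entries is $\approx0$. If $\partial$ is empty, connectivity of $\alpha-x$ and $\beta-y$ forces the two graphs to coincide. Then $r=1$, and we obtain the stated multiple of $\sqrt n\,I$. ∎

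**Corollary 4.** *Let $X^1,\dots,X^r$ be admissible, each $\approx$ an element of $\mathcal B$. Let $W/\sqrt n$ be a fixed polynomial in the matrices $X^l/\sqrt n$ and their transposes.*

*(a) If $W$ is square, $n^{-1}\mathbb E\operatorname{tr}(W/\sqrt n)$ has a limit that depends on the $X^l$ only through their covariances.*

*(b) If $W$ is $n\times N$, then $W\approx\sum_lc_lX^l+V$, where $V$ is a combination of chains of length at least three and is uncorrelated with $\mathcal B$. The $c_l$ and $\operatorname{cov}(V,V)$ depend on the $X^l$ only through their covariances.*

*Proof.* Repeated use of Lemma 3 writes $W$ as a combination of chains, with coefficients determined by the covariances and the class sizes. Nonempty chains have zero diagonal, which gives (a). A chain with several blocks has a cut vertex, so it is not isomorphic to a block and is orthogonal to $\mathcal B$. Applying (a) to $WW^T$ completes (b). ∎

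**Lemma 5.** *Let $V$ be an $n\times N$ combination of chains of length at least three. Let $\zeta\sim\mathcal N(0,\operatorname{cov}(V,V))$ be independent of $\omega$. Then $(\omega_{xy},V_{xy})\to(\omega,\zeta)$ in law and in moments. If $\varphi$ is an odd polynomial with $\mathbb E\,\partial_\zeta\varphi(\omega,\zeta)=0$, then the matrix with entries $\varphi(\omega_{xy},V_{xy})$ is $\approx$ an element of $\mathcal B$.*

*Proof.* These chains have no edge between their terminals, so $V_{xy}$ is independent of $\omega_{xy}$. Their interiors are connected.

Expand a product of copies of $V_{xy}$. As in Lemma 2, the leading terms are those in which each interior index belongs to exactly two copies. The edges at such an index must be common to those two copies. By connectivity, the two copies coincide. The limiting moments are therefore sums over pairings, which proves the first claim.

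Define $V^{\parallel d}$ multilinearly by placing $d$ chains between the same terminals, with disjoint interiors. The same expansion applies to products involving $V^{\parallel d}$, except that two chains from one such factor cannot be paired. These are the Wick rules for the monic Hermite polynomial $H_d$ of $\zeta$. Hence $\|H_d(V)-V^{\parallel d}\|\to0$.

Write $\varphi=\sum_dc_d(\omega)H_d(\zeta)$. The parity of $c_d$ is opposite to that of $d$. We have $\mathbb Ec_0=0$ by symmetry and $\mathbb Ec_1=0$ by assumption. Split each $c_d$ into its mean and its centered part. Every resulting shape is a single edge, an edge in parallel with at least one chain, or at least two chains in parallel. All of these are blocks. ∎

### B. The reference problem

We use the following identities [22, 23]. Suppose that a vector $T$ is observed through $\sqrt x\,T+Z$, together with side information independent of $Z$, and let $\Sigma$ be its posterior covariance. Then
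$$\frac{dI}{dx}=\tfrac12\mathbb E\operatorname{tr}\Sigma,\qquad \frac d{dx}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\operatorname{tr}\Sigma^2. \tag{9}$$
For the observation $HT+Z$, the gradient of $I$ in $H$ is $H\,\mathbb E\Sigma$.

*Proof of Lemma 1.* By invariance of Haar measure, $\bar O$ has the same singular vectors as $M$. If $M=\operatorname{diag}(\sigma_i)$, then $\bar O=\operatorname{diag}(h_i)$, where $|h_i|\le1$ and $h_i$ is odd and nondecreasing in $\sigma_i$. Conjugate $M$ by a rotation in the $(i,j)$ plane and differentiate the posterior mean. This gives
$$h_i-h_j=\tfrac n2(\sigma_i-\sigma_j)\,\mathbb E\big[(O_{ij}+O_{ji})^2\mid M\big].$$
Changing the sign of $\sigma_j$ gives the same identity for $h_i+h_j$, $\sigma_i+\sigma_j$ and $O_{ij}-O_{ji}$.

Let $\nu_n$ be the empirical law of the $2n$ points $\pm(\sigma_i,h_i)$. The identities show that its support is a nondecreasing set. Since $\sum_{i\ne j}(O_{ij}\pm O_{ji})^2\le4n$, they also give, for every $\delta>0$,
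$$\iint\mathbf 1\{|\sigma-\sigma'|<\delta\}\,|h-h'|\,d\nu_n\,d\nu_n\le2\delta+1/n. \tag{10}$$

The norm $\|M\|_{\rm op}$ has bounded moments and is bounded with probability $1-e^{-cn}$. Normalized traces of polynomials in Gaussian matrices converge in $L^2$ to constants. Consequently so do $\int\sigma^{2k}d\nu_n$ and
$$\int\sigma^{2k+1}h\,d\nu_n=\mathbb E\big[n^{-1}\langle O,(MM^T)^kM\rangle\mid\text{data}\big].$$
All subsequential limits of $\nu_n$ therefore have the same compactly supported $\sigma$-marginal $\mu$, and the same odd conditional mean $h(\sigma)$.

By monotonicity, the conditional law of $h$ is a point mass for $\mu$-almost every $\sigma$ that is not an atom. By (10), it is also a point mass at each atom. Thus $\nu_n$ converges in probability to the law of $(\sigma,h(\sigma))$. Approximating $h$ in $L^2(\mu)$ by an odd polynomial $\sigma p(\sigma^2)$ proves the first claim.

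Replacing $\bar O$ by $p(MM^T)M$ changes each normalized root-mean-square error by at most $C\sqrt\varepsilon+o(1)$. After this replacement, the errors are Gaussian trace moments and converge. Hence the MMSEs converge. The argument gives the same limits along any convergent sequence of parameters, so the convergence is locally uniform and the limits are continuous. Integrating (9) from the origin gives the claim about $\mathcal G$. ∎

By (9) and Jensen's inequality, the normalized error $e$ of $S$ satisfies $e'\le-e^2$ as a function of $\gamma$. The same is true of $m$. Thus $\Lambda$ and $\Gamma$ are nondecreasing. They are also nondecreasing in $(\rho,b,a)$. The bounds $1/D\le e_S\le1/(1+\gamma)$ and $m(x)\le1/(1+x)$ give $0\le\Lambda\le\rho$ and $\Gamma\ge b$.

### C. Proof of Theorem 1

Replacing $(Y,Y_0)$ by $(A^TY,A^TY_0)$ leaves $R_j$ and $U_j$ unchanged and replaces $X_j$ by $X_jA$. We may therefore take $A=I$.

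Call an admissible matrix $R$ a *label of level $\gamma$* if it is $\approx$ an element of $\mathcal B$ and $S$, $Z$, $R-\sqrt\gamma S$ are orthonormal for $\operatorname{cov}$. Call an admissible matrix $U$ a *field of level $\lambda$* if
$$U\approx\sqrt\lambda\,S+\kappa Z+V,\qquad \kappa^2+\operatorname{cov}(V,V)=1,$$
with $V$ as in Lemma 5. At level zero we use the zero matrix, which the next step ignores.

**From a field to a label.** By Lemma 5, the entries of $(S,B,U)$ converge to the scalar model in part 1. In that model let $\eta=\mathbb E[S\mid U,B]$, and write $m=m(b+\lambda)$ and $\Gamma=\Gamma(\lambda)$. If $\Gamma=0$, take $R=0$. Otherwise put
$$g=\frac{\eta-\sqrt\lambda\,m\,U}{m\sqrt\Gamma}.$$
We have $\mathbb E\eta S=\mathbb E\eta^2=1-m$, $\mathbb E\,\partial_U\eta=\sqrt\lambda\,m$ and $\mathbb E\eta U=\sqrt\lambda$. It follows that
$$\mathbb E\,gS=\sqrt\Gamma,\qquad\mathbb E\,g^2=1+\Gamma,\qquad\mathbb E\,\partial_Ug=0.$$

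The law of $(U,B)$ has an exponential moment, so $g$ can be approximated in $L^2$ by odd polynomials. The functional $\mathbb E\,\partial_Ug=\mathbb E\,g\,(U-\sqrt\lambda S)$ is continuous on $L^2$. We can thus keep it exactly zero by subtracting a small multiple of $U$.

For such a polynomial $g_j$, Lemma 5 shows that $g_j(U,B)$ is $\approx$ an element of $\mathcal B$. Its covariance with $Z$ is $\kappa\,\mathbb E\,\partial_Ug_j=0$. After rescaling, it is a label whose level is as close to $\Gamma(\lambda)$ as we wish.

**From a label to a field.** Let $R$ be a label of level $\gamma$, and put $X=p(MM^T)M$. The family $(S,Z,R,S_0,Z_0)$ has the same covariances as in the reference problem. By Corollary 4(a), every estimate in part 3 has the same limiting error as it has there. By Lemma 1, we can make these errors arbitrarily close to the reference MMSEs.

Put $\hat S=(\sqrt\rho\,XY+\sqrt\gamma\,R)/D$. Corollary 4(b) gives
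$$\hat S\approx c_1S+c_2Z+c_3(R-\sqrt\gamma\,S)+V,$$
with the same constants as in the reference problem. There, the error of the posterior mean is orthogonal to both $R$ and the posterior mean itself. Write $e=e_S$. As the approximation in Lemma 1 improves, we therefore have
$$c_1\to1-e,\qquad c_3\to\sqrt\gamma\,e,\qquad\operatorname{cov}(\hat S,\hat S)\to1-e.$$

In $\hat S-c_3R$, the coefficient of $S$ tends to $1-e(1+\gamma)=e\Lambda(\gamma)$. The variance of the remaining part $c_2Z+V$ tends to
$$(1-e)-(1-e)^2-\gamma e^2=e^2\Lambda(\gamma).$$
If $\Lambda(\gamma)=0$, take $U=0$. Otherwise, rescaling $\hat S-c_3R$ gives a field whose level is as close to $\Lambda(\gamma)$ as we wish. It has the form of the last line of (5).

Alternate these two steps, starting from $U_0=0$. Continuity of $\Gamma$, $\Lambda$ and the reference errors gives parts 1 and 3. Approximating $\eta$ by a polynomial gives part 2. ∎

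### D. Proof of Theorem 2

Let $\mathcal I_n(\rho,b,a)$ be the normalized mutual information in (8). By (9), its partial derivatives are one half of the normalized MMSEs of $AS$, $S$ and $AS_0$. Define
$$\Psi(\gamma,\lambda;\rho,b,a)=\mathcal G(\rho,\gamma,a)+i(b+\lambda)-\tfrac12\log(1+\gamma+\lambda),$$
and let $\Psi_*$ be its value at $(\gamma_*,\lambda_*)$. Equation (7) says that $\partial_\gamma\Psi=\partial_\lambda\Psi=0$ there.

On the box in (U), the fixed point is continuous in the parameters, by uniqueness and compactness. It is also monotone in each parameter. The chain rule along continuous paths of bounded variation therefore gives
$$\nabla\Psi_*=\tfrac12\big(e_{AS},\ m(b+\lambda_*),\ e_{AS_0}\big).$$
Theorem 1 supplies estimators that approach these three errors. Hence
$$\limsup_{n\to\infty}\nabla\mathcal I_n\le\nabla\Psi_*\quad\text{in each coordinate.} \tag{11}$$
These derivatives are uniformly bounded, so Fatou's lemma lets us integrate (11).

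**Upper bound.** At $\rho=0$ we have $\lambda_*=0$, and both $\lim\mathcal I_n$ and $\Psi_*$ equal $\mathcal G(0,0,a)+i(b)$. Integrating (11) in $\rho$ gives $\limsup\mathcal I_n\le\Psi_*$.

**Lower bound.** Put $\mathcal K_n=\frac1{nN}I(A;Y,Y_0\mid S,S_0)$, and let $\mathcal K_n^G$ be the same quantity for Gaussian sources. We first show that $\mathcal K_n-\mathcal K_n^G\to0$.

By invariance, the function $k(x)=I(A;\sqrt\rho\,Ax+Z,Y_0\mid S_0)$ depends only on the singular values of $x$. Its gradient is $\rho\,\mathbb E[(A-\bar A)^T(A-\bar A)]\,x$, where $\bar A$ is the posterior mean. This has norm at most $\rho|x|$, so
$$|k(x)-k(x')|\le\rho\max(|x|,|x'|)\,|x-x'|.$$
By the Marchenko–Pastur theorem and convergence of second moments, the ordered singular values of $S$ and of a Gaussian matrix are at expected squared distance $o(n^2)$. This proves the claim.

Now take $b_1>b$. The chain rule for mutual information gives
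$$\mathcal I_n(\rho,b_1,a)\ge i(b_1)+\mathcal K_n.$$
In the reference problem, revealing $A$ can only increase the information about $S$, so
$$\mathcal G(\rho,\gamma,a)\le\tfrac12\log(1+\rho+\gamma)+\liminf_n\mathcal K_n^G.$$
At $b_1$ we have $\gamma_*\ge b_1$. The last two displays thus imply
$$\liminf_n\mathcal I_n(\rho,b_1,a)\ge\Psi_*(\rho,b_1,a)-\frac{\rho}{2(1+b_1)}.$$
Subtract the integral of (11) over $[b,b_1]$ and let $b_1\to\infty$. This gives $\liminf\mathcal I_n\ge\Psi_*$ at $(\rho,b,a)$ and proves (8). The same argument applies at every point of the box.

**The errors.** The MMSE is nonincreasing in $b$. For $\delta>0$, therefore,
$$\liminf_n\frac{\mathrm{MMSE}(S)}{nN}\ge\frac2\delta\big[\Psi_*(\rho,b+\delta,a)-\Psi_*(\rho,b,a)\big].$$
As $\delta\downarrow0$, the right side tends to $m(b+\lambda_*)$. This matches the upper bound from Theorem 1.

The same argument in the variable $a$ shows that $X_j^TS_0$ comes arbitrarily close to the optimal error for $AS_0$. By orthogonality of the posterior mean, the limit of $\frac1{nN}\mathbb E|(X_j^T-\mathbb E[A\mid\text{data}])S_0|^2$ can be made arbitrarily small. If $t_0>1$, then $S_0S_0^T\succeq cnI$ with probability tending to one. The matrix $X_j$ has bounded normalized trace moments, so the complementary event contributes $o(1)$. Hence $X_j^T$ approximates the posterior mean of $A$, and part 3 of Theorem 1 gives its error. ∎

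### E. Proof of Proposition 3

Suppose that in the reference problem, with probability $1-e^{-cn}$,
$$\operatorname{Var}\big(\langle O,H\rangle\mid\text{data}\big)\le L|H|^2/n\quad\text{for all }H, \tag{12}$$
where $L$ does not depend on $\gamma$. The posterior covariance of $S$ is $\Sigma=I/D+\rho\operatorname{Cov}(OY)/D^2$. Outside an exponentially unlikely event, the eigenvalues of $D\Sigma$ then lie in $[1,1+L'/D]$, where $L'=C(t)L\rho(1+\rho)$.

By (9), the derivative of $1/e$ in $\gamma$ is the mean square of these eigenvalues divided by their squared mean. It is at most $1+(L'/D)^2+o(1)$. Hence $\Lambda$ is Lipschitz in the variable $\ell=1/(1+\gamma)$, with constant $L'^2$.

At $\gamma=\Gamma(\lambda)$ we have $\ell=m/(1-\lambda m)$. For $\lambda\in[0,\rho]$,
$$\Big|\frac{d\ell}{d\lambda}\Big|=\frac{|m'+m^2|}{(1-\lambda m)^2}\le(1+\rho)^2\,\mathbb ES^4.$$
Thus $\Lambda\circ\Gamma$ is a contraction for every $b$ once $L\rho(1+\rho)^2$ is smaller than a constant depending on $(P,t)$. It remains to prove (12) with a suitable $L$. The first term of (3) has operator norm at most $C(t)\sqrt{\rho(1+\rho)}$, for every $\gamma$. This bound and the random matrix bounds below hold with probability $1-e^{-cn}$.

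**Case (i).** Put $w=at_0$, and let constants depend on $t$ and on an upper bound for $\rho$. The least-squares estimate of $O$ from the training set has operator-norm error at most $C/\sqrt w$. So does a nearest orthogonal matrix $O_0$ to this estimate. Moreover,
$$\big\|MO_0^T-aS_0S_0^T/n\big\|_{\rm op}\le C\sqrt w,\qquad cwI\preceq aS_0S_0^T/n\preceq CwI.$$

Write $O=(I+Q)(I-Q)^{-1}O_0$, with $Q$ skew-symmetric. By Markov's inequality, the posterior gives all but exponentially small mass to the convex set $\|Q\|_{\rm op}\le C/\sqrt w$. Discarding the remaining mass does not affect (12).

In these coordinates, Haar measure has density proportional to $\det(I+Q)^{-(n-1)}$, and $(I+Q)(I-Q)^{-1}=I+2Q+2Q^2+\cdots$. On the convex set, the Hessian of the log posterior density is therefore at most $-n(cw-C\sqrt w-C)I$. The coordinate map is $2$-Lipschitz.

The Brascamp–Lieb inequality [24] states that a density on a convex set whose logarithm has Hessian at most $-\theta I$ satisfies $\operatorname{Var}f\le\theta^{-1}\mathbb E|\nabla f|^2$. It gives (12) with $L=C/w$ for large $w$, which suffices.

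**Case (ii).** For small $\rho$ and $a$, we have $\|M\|_{\rm op}\le1/8$. Add $\det O$ to the data. This changes the mutual information by at most $\log2$. By concavity in $\gamma$, it does not change the limit $e_S$ for $\gamma>0$, and the Lipschitz bound extends to $\gamma=0$ by continuity.

Each component of $O(n)$ has Ricci curvature $(n-2)/4$ in the Frobenius metric. The Hessian of $n\langle O,M\rangle$ is at most $n/8$. The Bakry–Émery criterion [25, §4.4] bounds the Poincaré constant by the reciprocal of their difference. This gives (12) with $L=9$ for large $n$. Taking $\rho_0$ small completes the proof. ∎
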